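# Distributed Observers and Adaptive Controllers for Linear Systems: Sharp Growth Conditions for Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cao and Yin showed that their adaptive distributed observer can be designed independently of linear and fixed-gain sliding mode controllers. This paper asks whether that independence survives when the controller also adapts, or is superlinear. The setting is a linear plant with noise-free measurements and a bounded matched unknown input, observed by a connected undirected network that is collectively strongly detectable. With the standard leakage-free adaptive laws, separation fails: observer and controller can drive each other's gains up forever, and the state need not converge. Let the two switching gains be nondecreasing unbounded functions $g$ and $b$ of the accumulated errors of the observer and of the controller. Separation holds for all such plants, networks, and step sizes if and only if $\limsup g(r)/b(\lambda r)=\infty$ for every $\lambda>0$. In particular, one extra factor in the observer's update law gives asymptotic stabilization without a known bound on the unknown input. For static feedback that tolerates measurement errors with a linear gain, the original observer admits every growth exponent below two, while quadratic feedback can cause finite escape.

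**Index Terms**—Distributed state estimation, separation principle, sliding mode, adaptive systems, unknown inputs.

## I. Introduction

### A. Separation Principle Beyond Linear Feedback

For the system $\dot x=Ax+Bu$, $y=Cx$, the error of a Luenberger observer obeys
$$\dot e=(A+LC)e .$$
The input does not appear in this equation. Hence the classical separation principle covers much more than linear feedback. Any controller that tolerates an exponentially decaying measurement error can be connected to the observer, even a nonlinear or adaptive one.

### B. Distributed Adaptation Problem

An observer node that receives only some of the control inputs cannot cancel the others. In the design of Cao and Yin [1], it dominates them with a discontinuous consensus term, whose gain grows while the node disagrees with its neighbors. An adaptive sliding mode controller [2], [3] treats a disturbance in the same way.

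Connecting the two closes a loop between the adaptive laws. Estimation errors raise the controller gains. The larger control inputs are unknown to some observer nodes, so they create new estimation errors. We call this loop a *gain race*, and ask which adaptive laws bring it to an end.

### C. Current Solutions and Related Ideas

*1) Distributed unknown input observers:* The observers in [4], [5] decouple the unavailable inputs under a rank condition at every node. The geometric design in [6] removes that condition by a sign term tuned to a known input bound. These works treat the inputs as exogenous.

*2) Distributed observer-based control:* Linear observers and controllers are designed jointly in [7]. The observer of [1] needs no input bound, and it separates from linear and fixed-gain sliding mode feedback. In [8] it is combined with gradient feedback of at most linear growth. The recent design in [9] relaxes the joint geometric condition and serves a compact family of linear gains.

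*3) Adaptive and nonlinear control:* Unmodeled dynamics can destabilize a single adaptive loop [10], and fast polynomial growth can obstruct global output feedback [11]. Gains that become infinite at a finite barrier are familiar from funnel control [12]. The proofs below use the Lyapunov function of [1], Bihari's change of variable [13], and small-gain reasoning [14].

### D. Remaining Limitations

The closest result is [1, Theorem 6], which treats an adaptive sliding mode controller. It adds leakage to all adaptive laws and proves convergence to a residual set. Remark 4 of [1] warns that stability may be lost without leakage, but gives neither a proof nor a counterexample. To our knowledge, neither leakage-free adaptation nor superlinear feedback has been analyzed for this observer.

### E. New Results on Separation

Under the assumptions of Section II-D, this paper proves the following.

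- Theorem 1 characterizes the pairs of gain profiles that separate on all plants and networks, for all step sizes. Each such pair drives the state and the estimation errors to zero, with no known disturbance bound.
- Theorem 2 treats the standard laws, which violate this condition. They converge when the controller's step sizes are small relative to the observer's. Otherwise a gain race can persist, even on a disturbance-free planar plant.
- Theorem 3 shows that two is the critical growth exponent for static feedback with a linear gain from measurement error to state.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\|f\|_t$ is the essential supremum of $\|f\|$ on $[0,t]$. The symbols $\operatorname{col}$ and $\operatorname{diag}$ denote stacked and block diagonal matrices. The letter $c$ denotes positive constants that do not depend on time and may change between occurrences.

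Let $h(\omega)=\omega/\|\omega\|$ for $\omega\ne0$, and let $h(0)$ be any vector of the closed unit ball. Solutions are locally absolutely continuous and satisfy the equations almost everywhere, for some measurable selection. The resulting differential inclusions are upper semicontinuous with compact convex values. So solutions exist, and a maximal solution that stays in a compact subset of the state space is defined on $[0,\infty)$ [15].

### B. Problem Formulation

Consider the plant
$$\dot x=Ax+Bu+B_vv,\qquad Bu=\sum_{\iota=1}^{N_c}B^\iota u^\iota,\qquad x\in\mathbb R^n, \tag{1}$$
where $v$ is unknown. Observer node $i\in\{1,\dots,N\}$ receives $y_i=C_ix$ and a subvector $u_i$ of $u$. Write
$$Bu+B_vv=B_iu_i+B_{-i}u_{-i}. \tag{2}$$

As in [1, Lemma 2], choose an orthogonal matrix $[T_{id}\ \ T_{iu}]$ and matrices $E_i,F_i,G_i$ with
$$G_iC_iB_{-i}=T_{id}^\top B_{-i},\qquad E_iT_{id}^\top+(G_iC_i-T_{id}^\top)A+(F_i-E_iG_i)C_i=0. \tag{3}$$
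Here either $E_i$ is Hurwitz, or $E_i=0$, $F_i=0$, and $G_iC_i=T_{id}^\top$.

The nodes communicate over a graph with weights $a_{ij}$ and Laplacian $\mathcal L$. The observer of [1] is
$$\begin{aligned}
\dot z_i={}&T_{id}(E_iT_{id}^\top z_i+F_iy_i)+(I-T_{id}G_iC_i)B_iu_i\\
&+T_{iu}\big(T_{iu}^\top A\hat x_i-\gamma_i\varepsilon_i-\gamma_{is}h(\varepsilon_i)\big),\\
\hat x_i={}&z_i+T_{id}G_iy_i,\qquad \varepsilon_i=T_{iu}^\top\sum_ja_{ij}(\hat x_i-\hat x_j).
\end{aligned} \tag{4}$$
The initial value in [1] is $z_i(0)=0$. We allow any value, provided that $T_{id}^\top z_i(0)=0$ when $E_i=0$.

A *profile* is a continuous, nondecreasing, unbounded function $g:(0,\ell)\to(0,\infty)$, where $0<\ell\le\infty$ and $\int_0^\ell g=\infty$. The observer gains are generated by
$$\dot\gamma_i=\phi_i\|\varepsilon_i\|^2,\qquad \gamma_{is}=g(\kappa_i),\qquad \dot\kappa_i=\phi_{is}\|\varepsilon_i\|. \tag{5}$$

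Controller $\iota$ reads an arbitrary observer node $i(\iota)$. The adaptive sliding mode law is
$$u^\iota=K^\iota\hat x_{i(\iota)}-\beta^\iota h(s^\iota),\qquad s^\iota=(B^\iota)^\top P\hat x_{i(\iota)}, \tag{6}$$
$$\beta^\iota=b(\eta^\iota),\qquad \dot\eta^\iota=\phi^\iota\|s^\iota\|, \tag{7}$$
where $b$ is a profile defined on all of $(0,\infty)$. The step sizes and the initial values of $\gamma_i,\kappa_i,\eta^\iota$ are positive, with $\kappa_i(0)<\ell$.

The choice $g(r)=b(r)=r$ gives the laws of [1] without leakage. We call these the *standard laws*. A tuning is *uniform* if $\phi_i=\phi_o$, $\phi_{is}=\phi_s$, $\phi^\iota=\phi_c$, and the initial values of $\gamma_i,\kappa_i,\eta^\iota$ do not depend on the index.

Put $e_i=\hat x_i-x$ and $e=\operatorname{col}(e_i)$. A solution is *regulated* if it exists on $[0,\infty)$, all adaptive gains are bounded, $x\to0$, and $e\to0$.

**Problem 1.** *Separation from adaptive control.* Determine the pairs $(g,b)$ for which all maximal solutions of (1)–(7) are regulated, whatever the plant, network, and tuning.

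**Problem 2.** *Separation from nonlinear control.* Replace (6)–(7) by static laws $u^\iota\in\mathcal K^\iota(\hat x_{i(\iota)})$. Determine how fast $\mathcal K^\iota$ may grow.

### C. Supporting Lemmas

Define
$$\varepsilon=\operatorname{col}(\varepsilon_i),\quad \zeta=\operatorname{col}(T_{id}^\top e_i),\quad d=\operatorname{col}(T_{iu}^\top B_{-i}u_{-i}),$$
$$T_d=\operatorname{diag}(T_{id}),\quad T_u=\operatorname{diag}(T_{iu}),\quad M=T_u^\top(\mathcal L\otimes I)T_u .$$
By (2), $\|d\|\le c(\|u\|+\|B_vv\|)$. Both lemmas use Assumption 2 below and concern (4)–(5) with locally bounded inputs. The first collects facts from [1, Section VII-B].

**Lemma 1.** The signal $\zeta$ decays exponentially, independently of the inputs. Moreover, $M>0$ and $\|e\|\le c(\|\varepsilon\|+\|\zeta\|)$. The function $V_o=\frac12\varepsilon^\top M^{-1}\varepsilon$ satisfies
$$\dot V_o\le c(\|\varepsilon\|^2+\|\zeta\|^2)+\|d\|\|\varepsilon\|-\sum_i\big(\gamma_i\|\varepsilon_i\|^2+\gamma_{is}\|\varepsilon_i\|\big). \tag{8}$$
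The constants do not depend on the profile or the tuning.

**Lemma 2.** Consider a solution on $[0,T)$, where $T\le\infty$.

(i) For all $t<T$,
$$\|e\|_t^2\le c\,(1+\|d\|_t). \tag{9}$$
The constant depends only on the plant, the network, the $\phi_i$, and a bound on $\|e(0)\|$.

(ii) If $d$ is bounded, then $\gamma_i$ and $\gamma_{is}$ are bounded. If also $T=\infty$, then $e\to0$.

Part (ii) extends [1, Theorem 1] to general profiles. Part (i) says that the peak error grows at most like the square root of the unknown input. The proofs are in Section VII-A.

### D. Main Assumptions

**Assumption 1.** The input $v$ is measurable and bounded. No bound is known to the designer.

**Assumption 2.** The graph is undirected and connected, and collective strong detectability holds: $\sum_i\operatorname{Im}T_{id}=\mathbb R^n$.

**Assumption 3.** There is a matrix $X_v$ with $B_v=BX_v$. The gains $K=\operatorname{col}(K^\iota)$ and $P>0$ satisfy
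$$(A+BK)^\top P+P(A+BK)\le-2\varsigma I,\qquad \varsigma>0.$$

**Assumption 4.** Each $\mathcal K^\iota$ is upper semicontinuous with nonempty compact convex values. For continuous signals $e^\iota$, every solution of (1) under $u^\iota\in\mathcal K^\iota(x+e^\iota)$ satisfies
$$\|x\|_t\le c\,\big(1+\max_\iota\|e^\iota\|_t\big),$$
where $c$ may depend on $x(0)$ and $v$. Moreover, $x\to0$ whenever all $e^\iota\to0$.

Problem 1 is treated under Assumptions 1–3, and Problem 2 under Assumptions 1, 2, and 4.

## III. Separation From Adaptive Sliding Mode Control

### A. Theoretical Results

**Theorem 1.** For profiles $g$ on $(0,\ell)$ and $b$ on $(0,\infty)$, the following are equivalent.

(a) For every system satisfying Assumptions 1–3 and every tuning, all maximal solutions of (1)–(7) are regulated.

(b) The profiles satisfy
$$\limsup_{r\uparrow\ell}\frac{g(r)}{b(\lambda r)}=\infty\qquad\text{for every }\lambda>0. \tag{10}$$

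If (10) fails, then for every uniform tuning there is a system satisfying Assumptions 1–3, with $n=2$, $N=N_c=3$, and $v=0$, that has a solution with unbounded control inputs.

The proof is in Section VII-B. A pair satisfying (a) is said to *separate*.

**Corollary 1.** (i) Let $0\le\mu\le2$ and $0\le\mu'\le1$. The laws
$$\dot\gamma_{is}=\phi_{is}\,\gamma_{is}^{\,\mu}\,\|\varepsilon_i\|,\qquad \dot\beta^\iota=\phi^\iota(\beta^\iota)^{\mu'}\|s^\iota\| \tag{11}$$
separate if and only if $\mu>\mu'$.

(ii) An observer profile separates from every controller profile if and only if $\ell<\infty$. This includes $1<\mu\le2$ in (11).

*Proof.* The first law in (11) is (5) with $g'=g^\mu$, that is,
$$g(r)=\begin{cases}((1-\mu)r)^{1/(1-\mu)},&\mu<1,\\ g_0\exp(r),&\mu=1,\\ ((\mu-1)(\ell-r))^{-1/(\mu-1)},&1<\mu\le2.\end{cases}$$
Take $g_0$ small enough, or $\ell$ large enough, to cover the initial gains. In the last case $\int_0^\ell g=\infty$ because $\mu\le2$. The same formulas give $b$, and (10) reduces to $\mu>\mu'$.

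For (ii), condition (10) is automatic if $\ell<\infty$. If $\ell=\infty$, it fails for $b=g$. ∎

Thus the single change $\dot\gamma_{is}=\phi_{is}\gamma_{is}\|\varepsilon_i\|$ makes the observer of [1] separate from the standard adaptive controller. It needs no further communication and no information about the controller, the graph, or the size of $v$.

**Remark 1.** The obstruction comes from the missing inputs. If every node receives all of $u$, then $d$ is bounded. Lemma 2(ii) and Step 3 of Section VII-B then show that every pair $(g,b)$ works.

**Remark 2.** The implication (b)⇒(a) also holds for a continuous controller. Replace $h(s^\iota)$ by $s^\iota/\max\{\|s^\iota\|,\epsilon(t)/\beta^\iota\}$, where $\epsilon$ is positive, continuous, and integrable. This adds at most $N_c\epsilon(t)/4$ to (16), which is absorbed by adding $\frac{N_c}4\int_t^\infty\epsilon$ to (17).

### B. Analytical Example

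One family of systems gives all the negative results. Fix $\theta\in\mathbb R$ and $m,k>0$. Let $A=0$, $B_v=0$, and
$$p=\begin{bmatrix}\frac12-\theta\\ \theta\end{bmatrix},\quad q=\begin{bmatrix}1\\-1\end{bmatrix},\quad B^1=B^2=m\begin{bmatrix}1\\1\end{bmatrix},\quad B^3=\begin{bmatrix}2\theta\\2\theta-1\end{bmatrix},$$
$$P=\tfrac2m\,pp^\top+qq^\top,\qquad K^\iota=-k(B^\iota)^\top P .$$
Then $PB^1=PB^2=p$ and $PB^3=q$. The vectors $p,q$ are independent, and $(BK)^\top P+PBK=-2k(2pp^\top+qq^\top)$. So Assumption 3 holds.

Let $C_1=C_2=[1\ \ 0]$ and $C_3=I$. The graph is the path 1–3–2 with unit weights. Controller $i$ reads node $i$, and node $i$ receives $u^i$ and $u^3$.

Take $T_{id}=C_i^\top$, $E_i=F_i=0$, $G_i=I$, and $T_{1u}=T_{2u}=[0\ \ 1]^\top$. Then (3) and Assumption 2 hold. These $T_{id}$ have the maximal rank required in [1]. Indeed, when $A=0$ and $E_i$ is Hurwitz, (3) forces $\operatorname{rank}T_{id}\le\operatorname{rank}C_i$. Denote this system by $\Sigma(\theta,m,k)$.

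Here $\hat x_3=x$, and $e_i=[0\ \ \varepsilon_i]^\top$ for $i=1,2$. Put $\xi=p^\top x$, $w_i=-mu^i$, and $f_i=\gamma_i\varepsilon_i+\gamma_{is}h(\varepsilon_i)$. Then
$$\dot\xi=-\tfrac12(w_1+w_2),\quad \dot\varepsilon_1=w_2-f_1,\quad \dot\varepsilon_2=w_1-f_2,\quad s^i=\xi+\theta\varepsilon_i\ \ (i=1,2). \tag{12}$$
The remaining coordinate $s^3=q^\top x$ obeys $\dot s^3=u^3$. It decays exponentially and does not enter (12).

Under a uniform tuning there are two kinds of solutions in which agents 1 and 2 have equal gains. Their indices are dropped below.

*Opposed solutions.* Let $\theta<0$, $x\equiv0$, and $\varepsilon_1=-\varepsilon_2=\nu>0$. Then $w_1=-w_2$, and the closed loop reduces to
$$\begin{aligned}&\dot\nu=(mk|\theta|-\gamma)\nu+m\,b(\eta)-g(\kappa),\\ &\dot\gamma=\phi_o\nu^2,\qquad \dot\kappa=\phi_s|\nu|,\qquad \dot\eta=\phi_c|\theta\nu|.\end{aligned} \tag{13}$$

*Symmetric solutions.* Let $\theta=2$ and $m=1$, and let agents 1 and 2 have identical signals. With $\varepsilon_1=\varepsilon_2=\nu$,
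$$\dot\xi=-w,\qquad \dot\nu=w-f,\qquad s=\xi+2\nu,\qquad \dot s=w-2f. \tag{14}$$
If $z_i(0)=0$, such a solution starts from every $x(0)$, with $\nu(0)=-x_2(0)$.

## IV. Gain Races Under the Standard Laws

### A. Theoretical Results

The standard laws violate (10). The next theorem shows that the failure can reach the plant state, and that it depends on the step sizes.

**Theorem 2.** Let $g(r)=b(r)=r$.

(i) Under Assumptions 1–3, all maximal solutions exist on $[0,\infty)$, and all gains are $O(1+t)$. There is $c_*>0$, depending only on the plant, the network, $K$, and $P$, such that all maximal solutions are regulated whenever
$$\Big(\max_\iota\phi^\iota\Big)\sum_i\frac1{\phi_{is}}<c_* .$$

(ii) Consider $\Sigma(2,1,k)$ with a uniform tuning such that $\phi_c>\phi_s$. Fix the initial observer gains and $\rho>0$. If $\beta(0)$ is large enough, then every maximal symmetric solution with $z_i(0)=0$ and $0<\|x(0)\|\le\rho$ satisfies $\beta\to\infty$ and
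$$\limsup_{t\to\infty}\|e_1\|\ge a_*,\qquad \limsup_{t\to\infty}|p^\top x|\ge\frac{a_*}2,\qquad a_*:=\sqrt{\frac{\phi_c-\phi_s}{\phi_o}} . \tag{15}$$

The proof is in Section VII-C. By [1, Theorem 5], freezing $\beta$ at its initial value would make the same system converge.

**Remark 3.** Neither symmetry nor the shared channel $B^1=B^2$ is essential. The proof of (ii) applies unchanged to the following two systems, again with $A=0$ and $K^\iota=-k(B^\iota)^\top P$.

- Delete agent 2 and withhold $u^1$ from node 1. Take $B^1=[1\ \ 1]^\top$, $B^3=[2\ \ 1]^\top$, $p=[-1\ \ 2]^\top$, and $P=pp^\top+qq^\top$. Then *every* solution obeys (14), so all solutions from the punctured ball fail to converge.
- Take two agents, where agent $i$ measures $x_i$ and knows only $u^i$. Let $B=\begin{bmatrix}1&2\\2&1\end{bmatrix}$ and $P=\frac19\begin{bmatrix}17&-16\\-16&17\end{bmatrix}$. The symmetric solutions on the line $x_1=x_2=3\xi$ obey (14), although $B$ is invertible.

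### B. Analytical Example

In $\Sigma(-1,1,1)$, take $(\phi_o,\phi_s,\phi_c)=(1,1,2)$ and set all initial gains to one. Substitution in (13) verifies the solution
$$\nu\equiv1,\qquad \gamma=\gamma_s=1+t,\qquad \beta=1+2t,\qquad u^1=-u^2=2+2t .$$
The two controllers push against each other ever harder, while their estimation errors stay constant. Thus the linear growth bound in Theorem 2(i) is attained.

Leakage stops the growth but need not remove the error. Add a common leakage coefficient $\sigma$ and a boundary layer $\epsilon<2$, as in [1, Theorem 6], and multiply the three step sizes by $L$. Agents 1 and 2 then have the steady state
$$\nu^2=1+\frac\sigma L,\qquad \gamma=\frac{L\nu^2}\sigma,\qquad \gamma_s=\frac{L\nu}\sigma,\qquad \beta=\frac{2L\nu}\sigma .$$
It lies outside the boundary layer because $\beta\nu>2$. This is consistent with the ultimate bound of [1]. It shows, however, that the residual set cannot be made small by decreasing $\epsilon$ and raising all step sizes in proportion.

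## V. Separation From Static Nonlinear Feedback

### A. Theoretical Results

**Theorem 3.** Under Assumptions 1, 2, and 4, apply $u^\iota\in\mathcal K^\iota(\hat x_{i(\iota)})$ with the observer (4)–(5). Suppose that, for some $\alpha\ge0$,
$$\|u\|\le c\,(1+\|\omega\|^\alpha)\qquad\text{for all }\iota,\ \omega,\text{ and }u\in\mathcal K^\iota(\omega).$$

(i) If $\alpha<2$, then all maximal solutions are regulated, for every profile $g$ and every tuning.

(ii) For $g(r)=r$, this is false at $\alpha=2$. For every uniform observer tuning there is such a plant and feedback for which $x$ escapes in finite time from some initial state with $z_i(0)=0$.

The proof is in Section VII-D. Part (i) with $\alpha=1$ covers the linear and fixed-gain sliding mode laws of [1, Theorems 3 and 5].

### B. Analytical Example

On the plant and network of $\Sigma(2,1,1)$, take $L>0$ and
$$u^i=-s^i-L|s^i|^{\alpha-1}s^i\quad(i=1,2),\qquad u^3=-s^3,\qquad \alpha\ge1 .$$
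Given measurement errors $e^i$, put $r=\max_{i=1,2}|p^\top e^i|$. Whenever $|\xi|>r$, both $s^i$ have the sign of $\xi$, so $\frac{d}{dt}|\xi|\le-(|\xi|-r)$. The coordinate $q^\top x$ obeys a stable linear equation driven by $e^3$.

Hence Assumption 4 holds, and a centralized Luenberger observer works for every $\alpha\ge1$. The distributed observer works for $\alpha<2$. Section VII-D shows that it fails for $\alpha=2$ and $L^2\ge128\phi_o$.

## VI. Conclusion

The observer of [1] must outgrow the controller that it serves. For adaptive sliding mode control, (10) is the exact condition under which this happens on all admissible plants and networks, and a local change of one update law secures it. For static feedback with a linear error gain, the original observer admits every growth exponent below two, but not two itself.

All results assume noise-free measurements and links. Persistent noise can make monotone gains drift, and can make profiles with $\ell<\infty$ escape in finite time. A counterpart of (10) for laws with dead zones is left open.

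## VII. Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $d_i$ be the $i$th block of $d$. Equations (1)–(4) give
$$T_{id}^\top\dot e_i=E_iT_{id}^\top e_i,\qquad T_{iu}^\top\dot e_i=T_{iu}^\top Ae_i-d_i-\gamma_i\varepsilon_i-\gamma_{is}h(\varepsilon_i).$$
If $E_i=0$, then $T_{id}^\top e_i=T_{id}^\top z_i(0)=0$. Hence $\zeta$ decays exponentially, and we regard it as defined for all $t\ge0$.

If $\omega^\top M\omega=0$, connectedness makes all the vectors $T_{iu}\omega_i$ equal. Their common value is orthogonal to every $\operatorname{Im}T_{id}$, so it is zero. Thus $M>0$.

The identity
$$\varepsilon=MT_u^\top e+T_u^\top(\mathcal L\otimes I)T_d\,\zeta$$
gives the bound on $e$. Differentiating it and multiplying by $\varepsilon^\top M^{-1}$ gives (8). ∎

*Lemma 2(i).* Let $S=\max_{[0,t]}\sqrt{V_o}$ and $D=\|d\|_t$. Both $\sqrt{V_o(0)}$ and $\|\zeta\|_t$ are at most $c\|e(0)\|$. So it suffices to bound $S$ when $S>2\sqrt{V_o(0)}$ and $S\ge\|\zeta\|_t$.

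There is then an interval $[t_1,t_2]\subset[0,t]$, of length $\Delta>0$, on which $\sqrt{V_o}$ passes from $S/2$ to $S$ and stays between these values. Put $I_i=\int_{t_1}^{t_2}\|\varepsilon_i\|^2$. Then $\sum_iI_i\ge S^2\Delta/c$. By (5),
$$\sum_i\int_{t_1}^{t_2}\gamma_i\|\varepsilon_i\|^2\ \ge\ \sum_i\frac{\phi_iI_i^2}2\ \ge\ \frac{S^4\Delta^2}c .$$
Integrating (8) over $[t_1,t_2]$ therefore gives
$$\tfrac34S^2+S^4\Delta^2/c\le c\,(S^2+DS)\Delta .$$
By the arithmetic–geometric mean inequality, the left side is at least $S^3\Delta/c$. Hence $S^2\le c(S+D)$, which proves (9).

*Lemma 2(ii).* Let $D$ bound $\|d\|$, and put $\Gamma(r)=\int_0^rg$. By (8), for a large constant $\gamma^*$, the derivative of
$$V_o+\sum_i\frac{(\gamma_i-\gamma^*)^2}{2\phi_i}+\sum_i\frac{\Gamma(\kappa_i)-D\kappa_i}{\phi_{is}}$$
is at most $-\|\varepsilon\|^2+c\|\zeta\|^2$. The function $\Gamma(r)-Dr$ is bounded below and tends to infinity as $r\uparrow\ell$. So $\varepsilon$ and $\gamma_i$ are bounded, $\sup\kappa_i<\ell$, and $\varepsilon\in L^2$. Then $\dot\varepsilon$ is bounded. If $T=\infty$, Barbalat's lemma gives $\varepsilon\to0$, and hence $e\to0$. ∎

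### B. Proof of Theorem 1

Steps 1–3 apply to any maximal solution and do not use (10).

*Step 1: An energy inequality.* Let $\bar v$ bound $\|X_vv\|$, and put $\bar\beta=\max_\iota\beta^\iota$. Since
$$(B^\iota)^\top Px=s^\iota-(B^\iota)^\top Pe_{i(\iota)},$$
Assumption 3 gives
$$\frac{d}{dt}\frac{x^\top Px}2\le-\varsigma\|x\|^2+c\|x\|\|e\|+c(\bar v+\bar\beta)\|e\|-\sum_\iota(\beta^\iota-\bar v)\|s^\iota\|. \tag{16}$$
Also $\|d\|\le c(\|x\|+\|e\|+\bar v+\bar\beta)$. Add (8) to (16) and apply Young's inequality to obtain
$$\begin{aligned}
\frac d{dt}\Big(\frac{x^\top Px}2+V_o\Big)\le{}&-\frac\varsigma2\|x\|^2+(\gamma^*-1)\|\varepsilon\|^2+c_1\|\zeta\|^2+c_2(\bar v+\bar\beta)(\|\varepsilon\|+\|\zeta\|)\\
&-\sum_\iota(\beta^\iota-\bar v)\|s^\iota\|-\sum_i\big(\gamma_i\|\varepsilon_i\|^2+\gamma_{is}\|\varepsilon_i\|\big).
\end{aligned}$$
The positive constants $\gamma^*,c_1,c_2$ depend only on the plant, the network, $K$, and $P$.

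Let $\Gamma(r)=\int_0^rg$ and $\Psi(r)=\int_0^rb$. Choose $r_0>0$ with $b(r_0)\ge2\bar v$. Then $\Psi(r)-\bar v(r-r_0)\ge\Psi(r)/2$ for all $r>0$. So every term of
$$\begin{aligned}
Z={}&\frac{x^\top Px}2+V_o+\sum_i\frac{(\gamma_i-\gamma^*)^2}{2\phi_i}+\sum_i\frac{\Gamma(\kappa_i)}{\phi_{is}}+\sum_\iota\frac{\Psi(\eta^\iota)-\bar v(\eta^\iota-r_0)}{\phi^\iota}\\
&+\int_0^t\Big(\frac\varsigma2\|x\|^2+\|\varepsilon\|^2\Big)+c_1\int_t^\infty\|\zeta\|^2
\end{aligned} \tag{17}$$
is nonnegative. By (5) and (7),
$$\dot Z\le c_2(\bar v+\bar\beta)(\|\varepsilon\|+\|\zeta\|).$$

*Step 2: Eliminating the controller gain.* Let $\bar\phi=\max_\iota\phi^\iota$, and define $R$ by
$$\Psi(R)=2\bar\phi Z+\Psi(r_0).$$
Then $R\ge r_0$ and $R\ge\eta^\iota$ for all $\iota$. Hence $\bar v+\bar\beta\le2b(R)$, and
$$b(R)\dot R=2\bar\phi\dot Z\le4c_2\bar\phi\,b(R)(\|\varepsilon\|+\|\zeta\|).$$
Divide by $b(R)$ and integrate. Since $\zeta\in L^1$ and $\|\varepsilon\|\le\sum_i\dot\kappa_i/\phi_{is}$,
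$$R\le c_3+4c_2\bar\phi\sum_i\frac{\kappa_i}{\phi_{is}}\le c_3+\lambda_0\bar\kappa . \tag{18}$$
Here $\bar\kappa=\max_i\kappa_i$ and $\lambda_0=4c_2\bar\phi\sum_i\phi_{is}^{-1}$, and $c_3$ does not depend on time.

*Step 3: The solution is regulated if $\sup\bar\kappa<\ell$.* In this case $R$ and $Z$ are bounded by (18). So $x,e,\gamma_i,\eta^\iota$ are bounded, and the solution stays in a compact subset of the state space. It therefore exists on $[0,\infty)$. By (17), $x$ and $\varepsilon$ belong to $L^2$. Their derivatives are bounded, so $x\to0$, $\varepsilon\to0$, and $e\to0$.

*Step 4: Sufficiency.* Suppose that $\sup\bar\kappa=\ell$. By (17), $\Gamma(\bar\kappa)\le c\,\Psi(R)$. Since $\bar\kappa$ is continuous, (18) gives
$$\Gamma(r)\le c\,\Psi(c_3+\lambda_0r)\qquad\text{for all }r\in[\bar\kappa(0),\ell).$$
If $\ell<\infty$, this contradicts $\int_0^\ell g=\infty$. If $\ell=\infty$, then for all large $r$,
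$$r\,g(r)\le\Gamma(2r)\le c\,\Psi(3\lambda_0r)\le3c\lambda_0\,r\,b(3\lambda_0r),$$
which contradicts (10). Hence (b) implies (a), by Step 3.

*Step 5: Necessity.* Suppose that (10) fails for some $\lambda$. Then $\ell=\infty$. Fix a uniform tuning with initial values $\kappa_0,\eta_0$, and set
$$\theta=-\frac{2\lambda\phi_s}{\phi_c},\qquad m=2\sup_{r\ge\kappa_0}\frac{g(r)}{b(\eta_0+2\lambda(r-\kappa_0))}.$$
The supremum is finite, because the argument of $b$ is at least $\lambda r$ when $r\ge2\kappa_0$.

Take a maximal solution of (13) with $k=1$ and any $\nu(0)\ge0$. Along it, $\eta=\eta_0+2\lambda(\kappa-\kappa_0)$, and so
$$m\,b(\eta)-g(\kappa)\ge g(\kappa_0)>0 .$$
Hence $\nu>0$ for $t>0$, and this defines an opposed solution of $\Sigma(\theta,m,1)$. It is maximal, since it is either global or unbounded. The case $\nu(0)=0$ corresponds to $z_i(0)=0$.

If $\kappa$ were bounded, Step 3 would make $\gamma$ bounded and $\nu\to0$. This contradicts $\dot\nu\ge g(\kappa_0)-\gamma\nu$. So $\kappa$ and $\eta$ are unbounded, and so is $|u^1|\ge b(\eta)$. ∎

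### C. Proof of Theorem 2

*Part (i).* Now $\Gamma(r)=\Psi(r)=r^2/2$, so $R^2\ge4\bar\phi Z$. Put $\Phi=\sum_i\phi_{is}^{-1}$. The Cauchy–Schwarz inequality and (17) give
$$\sum_i\frac{\kappa_i}{\phi_{is}}\le\sqrt{2\Phi Z}\le R\sqrt{\frac{\Phi}{2\bar\phi}} .$$
By (18), $R\le c_3+c_2\sqrt{8\bar\phi\Phi}\,R$. If $\bar\phi\Phi<c_*:=1/(8c_2^2)$, then $R$ and $\bar\kappa$ are bounded, and Step 3 of Section VII-B applies.

For arbitrary step sizes, (17) and (18) give $\gamma_i\le c(1+R)\le c(1+\bar\kappa)$. Let $J=\int_0^t\|\varepsilon\|^2$. By (5),
$$J\le c\sum_i\gamma_i,\qquad \bar\kappa\le c(1+\sqrt{tJ}).$$
Thus $J\le c(1+\sqrt{tJ})$, and so $J\le c(1+t)$. It follows that $\bar\kappa$, $R$, and all gains are $O(1+t)$. In particular $Z$ is bounded on bounded intervals, so the solution is global.

*Part (ii).* Consider (14) with
$$w=ks+\beta h(s),\qquad f=\gamma\nu+\gamma_sh(\nu).$$
The solution is global by part (i). Assume $\beta(0)\ge1$. In Steps 1–3 below, the constants $c$ are independent of $\beta(0)$ and of the solution.

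*Step 1: Peak bounds.* If $|\xi|>2|\nu|$, then $s$ has the sign of $\xi$, and $|\xi|$ decreases. Hence $\|\xi\|_t\le|\xi(0)|+2\|\nu\|_t$, and therefore
$$\|d\|_t\le c\|w\|_t\le c\,(\|\nu\|_t+\beta(t)).$$
Now (9) gives
$$\|\nu\|_t^2+\|\xi\|_t^2\le c\,\beta(t). \tag{19}$$

*Step 2: The observer gains are tied to the controller gain.* Put $Q=\gamma^2/\phi_o+\gamma_s^2/\phi_s$. Then
$$\dot Q=2f\nu,\qquad \frac d{dt}\frac{\beta^2}{2\phi_c}=ws-ks^2,\qquad \frac d{dt}\Big(\frac{\xi^2}2-\nu^2\Big)=2f\nu-ws .$$
Consequently,
$$\frac d{dt}\Big(Q-\frac{\beta^2}{2\phi_c}-\frac{\xi^2}2+\nu^2\Big)=ks^2 .$$
By (19), $\int_0^ts^2\le\|s\|_t\,\beta/\phi_c\le c\beta^{3/2}$. Integrating and using (19) again,
$$\frac{\beta^2-\beta(0)^2}{2\phi_c}-c\beta\ \le\ Q\ \le\ \frac{\beta^2}{2\phi_c}\big(1+c\beta^{-1/2}\big). \tag{20}$$

*Step 3: The origin repels.* Let
$$W=\tfrac k2s^2+\beta|s|+\gamma\nu^2+2\gamma_s|\nu| .$$
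The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. So $\frac d{dt}|s|=h(s)\dot s$ almost everywhere, for every selection, and likewise for $\nu$. Since the gains are nondecreasing,
$$\dot W\ge w\dot s+2f\dot\nu=w^2-2f^2 .$$

Fix $a\in(0,a_*)$, so that $\phi_oa^2+\phi_s<\phi_c$. The Cauchy–Schwarz inequality gives $f^2\le Q(\phi_o\nu^2+\phi_s)$. By (20), there are $\delta_a>0$ and $\beta_a\ge1$, independent of the solution, such that
$$2f^2\le(1-\delta_a)\beta^2\qquad\text{whenever }|\nu|\le a\text{ and }\beta\ge\beta_a .$$
Where $s\ne0$, we have $w^2\ge\beta^2$. Almost everywhere on $\{s=0,\ \nu\ne0\}$, we have $w=2f$ and $|f|\ge\gamma_s$. Hence
$$\dot W\ge\min\{\delta_a\beta^2,\,2\gamma_s^2\}\quad\text{a.e. on }\{W>0,\ |\nu|\le a,\ \beta\ge\beta_a\}. \tag{21}$$

Choose $\beta(0)\ge\beta_{a_*/2}$. Since $x(0)\ne0$, the pair $(\xi(0),\nu(0))=(p^\top x(0),-x_2(0))$ is nonzero, and $W(0)>0$. Just before a first zero of $W$ we would have $|\nu|\le a_*/2$, and $W$ would be increasing by (21). So $W>0$ for all time.

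*Step 4: The error persists.* We claim that for no $a\in(0,a_*)$ can both $|\nu|\le a$ and $\beta\ge\beta_a$ hold for all large $t$. Suppose that they do, and allow $c$ to depend on the solution.

Then $\nu$ and $\xi$ are bounded, so $W\le c\beta$ by (20). By (21), $W\to\infty$, and hence $\beta\to\infty$. Also $\dot\gamma\le c\dot\gamma_s$, which gives $Q\le c\gamma_s^2$. The lower bound in (20) then yields $\beta\le c\gamma_s$ for large $t$. Now (21) implies $\dot W\ge W^2/c$. This forces finite escape and contradicts part (i), which proves the claim.

With $a=a_*/2$, the claim shows that $\nu\not\to0$. If $\beta$ were bounded, then $d$ would be bounded by Step 1, and Lemma 2(ii) would give $\nu\to0$. So $\beta\to\infty$. Applying the claim to every $a<a_*$ gives $\limsup|\nu|\ge a_*$.

*Step 5: The state does not converge.* We may assume that $\limsup|\xi|$ is finite. Let $r>\limsup|\xi|$. By (14), $\frac d{dt}(\xi+\nu)=-f$. For large $t$, whenever $|\xi+\nu|>r$, the error $\nu$ has the sign of $\xi+\nu$. Then $|\xi+\nu|$ decreases at a rate of at least $\gamma_s(0)$.

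So eventually $|\xi+\nu|\le r$, and hence $|\nu|\le2r$. This gives $2r\ge a_*$ and completes the proof of (15). ∎

### D. Proof of Theorem 3

*Part (i).* Assumptions 1 and 4 and the growth bound give $\|d\|_t\le c(1+\|e\|_t^\alpha)$. By (9),
$$\|e\|_t^2\le c\,(1+\|e\|_t^\alpha).$$
Since $\alpha<2$, the error is bounded, and so are $x$ and $d$. By Lemma 2(ii), the gains are bounded. The solution is therefore global, and $e\to0$. Assumption 4 then gives $x\to0$.

*Part (ii).* Use the example of Section V-B with $\alpha=2$ and $L^2\ge128\phi_o$. Its symmetric solutions obey (14) with $w=s+L|s|s$.

Choose $x(0)$ with $\xi(0)=0$ and $\nu(0)=-x_2(0)>0$, so that $s(0)=2\nu(0)$. If $\nu(0)$ is large, then $L^2s(0)^2\ge16\phi_s$, and initially
$$0<\nu<2s,\qquad \gamma<\frac{Ls}{16},\qquad \gamma_s<\frac{Ls^2}8 . \tag{22}$$
While (22) holds, $0<f<Ls^2/4\le w/4$. Therefore
$$\dot s\ge\frac w2\ge\frac{Ls^2}2,\qquad 0<\dot\nu\le2\dot s,$$
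$$\dot\gamma\le4\phi_os^2\le\frac{L\dot s}{16},\qquad \dot\gamma_s\le2\phi_ss\le\frac{Ls\dot s}4 .$$
So none of the margins in (22) can decrease, and (22) holds on the whole interval of existence.

This interval is finite because $\dot s\ge Ls^2/2$. By (22), all states remain bounded as long as $s$ does, so $s\to\infty$ at its end. Finally, $\dot\xi=-w\le-\dot s$, and hence $p^\top x\to-\infty$ in finite time. ∎
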